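# A Short Convergence Proof for Federated Learning over Multi-Width Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the convergence theorem of Baek et al. for SlimFL, a federated learning scheme that trains several network widths together and aggregates whichever model segments the server decodes. The proof rests on two observations. First, every coordinate of the global gradient is a convex combination of local gradients, so one use of Jensen's inequality handles the devices, widths, and segments together. Second, the optimality gap divided by the learning rate is non-increasing once it is truncated from below at a noise level. Under the original assumptions and learning rate, we recover the original bound in every round, with the noise constant at least halved and a sum replaced by a maximum.**

## I. Introduction

Federated learning (FL) trains a shared model by averaging updates from devices that keep their data locally [1]. To accommodate devices with unequal energy budgets and wireless links, Baek et al. [2] introduced *SlimFL*. Each device holds a slimmable neural network [3] and updates its half-width and full-width configurations together by *superposition training (ST)*. It uploads the left-half (LH) and right-half (RH) segments by *superposition coding (SC)*. Depending on the channel, the server recovers both segments, only the LH, or neither.

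The main theorem of [2] is an explicit $O(1/t)$ bound on the optimality gap after $t$ rounds. Its proof has two sources of length. The first is the masking of the gradients, which is undone by separate estimates over segments, devices, and widths. The second is the decreasing learning rate, which is handled by deriving a recursion for the distance to the optimum, proposing a rational function of $t$ as a bound, and verifying that proposal.

We shorten both parts. Our contributions are as follows.

1. We bound the variance of the global gradient by one application of Jensen's inequality (see **Lemma 1**).
2. We prove the full theorem of [2], with smaller constants, by showing that one quantity is monotone (see **Theorem 1**). No lemma of [2] and no external convergence result is used.
3. We show that the variance bound can be attained (see **Proposition 1**), and clarify the role of the objective defined in [2] (see **Proposition 2**). Neither proposition is needed for the theorem.

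## II. Related Work

### A. FL over Multi-Width Neural Networks

The theorem studied here is [2, Theorem 1], whose derivation is elaborated in the journal version [4]. For general sub-model training, Zhou et al. [5] analyze aggregation one coordinate at a time, in terms of the smallest number of devices covering any parameter. Lemma 1 takes the same view and includes the ST weights in the same average.

### B. SGD Convergence Analysis

Once the variance is bounded, SlimFL can be analyzed as stochastic gradient descent (SGD). The shortest existing route to the theorem that we know combines the variance lemma of [2] with the SGD proof of Bottou, Curtis, and Nocedal [6, Theorem 4.7]. That proof is the closest to ours.

Our one-round estimate is the standard one used there. It relies on Polyak's inequality [7]; see also Karimi, Nutini, and Schmidt [8], and their recent bounded-variance treatment [9, Appendix C]. The resulting recursions are usually solved by an explicit induction [2], [6] or by weighted telescoping [8], [10]. Comparing the error with the step size goes back to Chung [11], and conditions on consecutive step sizes are common in stochastic approximation [12]. Our monotone quantity condenses the induction of [6] in that spirit. Sec. V compares the proofs stage by stage.

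## III. Local Training and Global Model Aggregation

We work in the model analyzed in [2]. There is one local step per round, the downlink is error-free, the distillation loss is replaced by the ground-truth loss, and the numbers of decoded segments equal their means.

### A. Superposition Training

Let $\Xi_1$ be the binary mask of the LH segment, $\Xi_2$ the all-ones mask, and $\odot$ the element-wise product. In round $t\ge1$, device $k\in\{1,\dots,K\}$ receives the global model $\theta_t$. It draws a mini-batch $\zeta_t^k$, independently of the past and of the channel, and computes one gradient of its loss $F^k$ per width:

$$
g_t^{k,i}=\nabla F^k(\theta_t\odot\Xi_i,\zeta_t^k)\odot\Xi_i,\qquad i=1,2. \tag{1}
$$

Its updated model is $\theta_t-\eta_t\sum_i w_i g_t^{k,i}$, where $\eta_t$ is the learning rate and the ST weights satisfy $w_1,w_2>0$ and $w_1+w_2=1$.

In [2], the mask appears inside the gradient in the update rule and outside it in the variance lemma. Our proof applies unchanged if either mask in (1) is omitted.

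### B. Aggregation with Superposition Coding

In each round, the server decodes the LH segments of a set $\mathsf D_1$ of devices and the RH segments of a subset $\mathsf D_2\subseteq\mathsf D_1$. These sets may vary with $t$. Their sizes are $Kp_1$ and $Kp_2$, where $p_1\ge p_2>0$ are the decoding probabilities.

Each segment is averaged over the devices that delivered it. For a coordinate $j$, let $\mathsf D(j)$ be $\mathsf D_1$ if $j$ lies in the LH, and $\mathsf D_2$ otherwise. Then

$$
\theta_{t+1}=\theta_t-\eta_t f_t,\qquad
[f_t]_j=\sum_{k\in\mathsf D(j)}\sum_{i=1}^2\frac{w_i}{|\mathsf D(j)|}\,[g_t^{k,i}]_j . \tag{2}
$$

This is the global update of [2], written by coordinates.

## IV. SlimFL Convergence Analysis

Let $\mathbb E_t$ average over the mini-batches of round $t$, with $\theta_t$ and the decoded sets held fixed. A bar denotes the same average, so $\bar f_t=\mathbb E_t f_t$. As in [2], the global objective $F$ is specified through its gradient:

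$$
\nabla F(\theta_t)=\bar f_t. \tag{3}
$$

Thus $F$ is the mini-batch-averaged objective, written $\mathbb E[F]$ in the proof of [2, Lemma 2], where (3) is used. Let $\theta^*$ be its minimizer and $F^*=F(\theta^*)$. We write $\Delta_1=\mathbb E\|\theta_1-\theta^*\|^2$ for the initial error, taken to be finite.

The following assumptions are those of [2], except that the first two are not required of the local losses.

**Assumption 1 ($L$-smoothness).** *For all $x,y$,*
$$F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\tfrac L2\|y-x\|^2 .$$

**Assumption 2 ($\mu$-strong convexity).** *For some $\mu>0$ and all $x,y$,*
$$F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\tfrac\mu2\|y-x\|^2 .$$

**Assumption 3 (Bounded local gradient variance).** *For all $k$ and $x$,*
$$\mathbb E_t\|\nabla F^k(x,\zeta_t^k)-\mathbb E_t\nabla F^k(x,\zeta_t^k)\|^2\le\sigma_k^2 .$$

Assumptions 1 and 2 imply $\mu\le L$. Put $\delta=\frac1K\sum_{k}\sigma_k^2$.

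**Lemma 1 (Variance of the global gradient).** *Under Assumption 3, $\mathbb E_t\|f_t-\bar f_t\|^2\le V$, where $V=\delta/p_2$.*

*Proof.* The coefficients in (2) are nonnegative, sum to one, and are at most $w_i/(Kp_2)$. Jensen's inequality therefore gives

$$
[f_t-\bar f_t]_j^2\le\frac1{Kp_2}\sum_{k=1}^K\sum_{i=1}^2 w_i\,[g_t^{k,i}-\bar g_t^{k,i}]_j^2 .
$$

Sum over $j$ and apply $\mathbb E_t$. Masking cannot increase a norm, so $\mathbb E_t\|g_t^{k,i}-\bar g_t^{k,i}\|^2\le\sigma_k^2$, and the result is at most $\delta/p_2$. ∎

We can now prove the main theorem. The outer inequality in (4) is exactly [2, Theorem 1].

**Theorem 1 (SlimFL convergence).** *Let Assumptions 1–3 hold, and set*
$$\eta_t=\frac{2}{\mu t+2L-\mu},\qquad B=4\delta\Big(\frac1{p_1}+\frac1{p_2}\Big)(w_1^2+w_2^2).$$
*Then, for every $t\ge1$,*

$$
\mathbb E[F(\theta_t)]-F^*
\le\frac L\mu\cdot\frac{\max\{\mu L\Delta_1,\,2V\}}{\mu t+2L-\mu}
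\le\frac L\mu\cdot\frac{\mu L\Delta_1+2B}{\mu t+2L-\mu}. \tag{4}
$$

*In particular, $\mathbb E[F(\theta_t)]\to F^*$.*

*Proof.* Write $e_t=\mathbb E[F(\theta_t)]-F^*$. We show that

$$M_t=\max\{e_t/\eta_t,\;LV/\mu\}$$

is non-increasing. Assumption 2 and $\|\bar f_t-\mu(\theta_t-\theta^*)\|^2\ge0$ give

$$
F(\theta_t)-F^*\le\langle\bar f_t,\theta_t-\theta^*\rangle-\tfrac\mu2\|\theta_t-\theta^*\|^2\le\tfrac1{2\mu}\|\bar f_t\|^2. \tag{5}
$$

Using Assumption 1 and Lemma 1, and then $L\eta_t\le1$ and (5), we obtain

$$
\begin{aligned}
\mathbb E_tF(\theta_{t+1})-F(\theta_t)
&\le-\eta_t\|\bar f_t\|^2+\tfrac L2\eta_t^2\big(\|\bar f_t\|^2+V\big)\\
&\le-\mu\eta_t\big(F(\theta_t)-F^*\big)+\tfrac L2\eta_t^2V .
\end{aligned} \tag{6}
$$

Take expectations. Since $\mu\eta_t\le1$ and $\eta_{t+1}=\eta_t/(1+\mu\eta_t/2)$,

$$
e_{t+1}\le(1-\mu\eta_t)\,\eta_tM_t+\tfrac{\mu\eta_t}2\,\eta_tM_t
=\big(1-\tfrac{\mu\eta_t}2\big)\eta_tM_t\le\eta_{t+1}M_t. \tag{7}
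$$

Hence $M_{t+1}\le M_t$, and so $e_t\le\eta_tM_1$. This gives the first inequality in (4), because $\eta_1=1/L$ and Assumption 1 at $x=\theta^*$ yields $e_1\le L\Delta_1/2$. The second holds because $w_1^2+w_2^2\ge\frac12$ implies $V\le B/2$. ∎

The proof extends in several directions without further work.

**More widths.** Lemma 1 uses only that the coefficients in (2) form an average. It holds for any number of widths and segments, with $p_2$ replaced by the smallest decoded fraction.

**Other learning rates.** The bound $e_t\le\eta_tM_1$ holds for all deterministic rates in $(0,1/L]$ satisfying $\eta_{t+1}\ge(1-\mu\eta_t/2)\eta_t$, including constant rates.

**Weaker convexity.** Strong convexity enters only through the outer inequality in (5). As in [7]–[9], that inequality can be assumed instead, provided a minimizer exists and $\mu\le L$.

The next two propositions describe the limits of the result. Their examples use a unit vector $u$ supported on the LH, and the objective $Q(\theta)=\frac12\sum_iw_i\|\theta\odot\Xi_i\|^2$. This objective satisfies Assumptions 1 and 2 with $L=1$ and $\mu=w_2$.

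**Proposition 1 (Tightness of the variance bound).** *If $p_1=p_2$, equality can hold in Lemma 1 with $V>0$, for any ST weights.*

*Proof.* Let the same $Kp_2$ devices be decoded in every round. Give them the loss $\frac12\|\theta\|^2+\zeta_t\langle u,\theta\rangle$, where $\zeta_t$ is a shared uniform random sign. Give the other devices the loss $\frac12\|\theta\|^2$. Then $F=Q$, $\delta=p_2$, and $f_t-\bar f_t=\zeta_tu$. The variance equals $1=V$. ∎

**Proposition 2 (Channel-dependent mean gradients).** *Suppose that (3) holds only after averaging over the decoded sets, so that $\mathbb E[\bar f_t\mid\theta_t]=\nabla F(\theta_t)$. If $\mathbb E\|\bar f_t-\nabla F(\theta_t)\|^2\le\Gamma$ for all $t$, then the first inequality in (4) holds with $V+\Gamma$ in place of $V$. Without this correction, both bounds in (4) can fail.*

*Proof.* The mini-batch error and the decoding error are conditionally centered and orthogonal. Hence

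$$\mathbb E\|f_t\|^2\le\mathbb E\|\nabla F(\theta_t)\|^2+V+\Gamma .$$

Thus (5) and (6) hold in expectation with $\nabla F(\theta_t)$ and $V+\Gamma$ in place of $\bar f_t$ and $V$. The rest of the proof is unchanged.

For the last claim, take $K=2$ and the noiseless losses $F^k(\theta)=\frac12\|\theta\|^2+(-1)^k\langle u,\theta\rangle$. In each round, decode both segments of one uniformly chosen device and nothing from the other. Then $F=Q$ and $f_t=\nabla Q(\theta_t)\pm u$. For $\theta_1=0$, both bounds in (4) vanish, whereas $F(\theta_2)-F^*=1/2$. ∎

## V. Comparison with Existing Proofs

**Baselines.** Tab. I compares our argument with the original proof and with the shorter route described in Sec. II-B. The latter is counted together with the proofs of the results it invokes.

*Table I. Stages of the three proofs.*

| Stage | Original proof [2] | [2, Lemma 1] with [6] | This paper |
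|---|---|---|---|
| Variance | Cauchy–Schwarz over segments, devices, and widths in turn | As in [2] | One Jensen inequality |
| One round | Distance expansion and $\lVert\nabla F\rVert^2\le2L(F-F^*)$ | Descent and Polyak's inequality | As in [6] |
| All rounds | Propose and verify a rational bound in $t$, then convert distance to loss | Propose and verify a rational bound in $t$ | The single line (7) |
| Noise constant | $B$ | $B$ | $V\le B/2$ |

**What is saved.** Relative to [2], all three stages are replaced. Relative to the second route, the saving is in the first and last stages. The variance is never split by segment or width, and no formula in $t$ is carried through an induction. The middle stage is classical, and we claim no new rate for SGD: given Lemma 1, [6, Theorem 4.7] yields the same constants as the first bound in (4).

## VI. Conclusion

The SlimFL convergence theorem follows from one averaging inequality and one monotone quantity. The argument keeps the model and learning rate of [2], improves the constants, and applies to any number of widths. Whether an equally short proof covers several local steps per round, or the distillation loss itself, is left for future work.
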